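# Convex Elicitation Complexity of Every Finite Loss, up to Polynomial and Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex elicitation complexity of a loss with $k$ actions and $n$ labels. This is the smallest dimension of a convex surrogate whose minimizers always determine a Bayes optimal action. We characterize it, up to a polynomial and factors of $\log(nk)$, by a geometric quantity that we call the *elimination dimension*. The elimination dimension counts the linear statistics needed to rule out a noticeable fraction of any weighted set of actions. Our result holds for every loss matrix, and the surrogate we construct is exact for every label distribution, including those with ties and zero probabilities. As a consequence, exact elicitation is never much more expensive than arbitrarily accurate elicitation. The main step turns a branching query algorithm into a continuous one. It uses the weights of the competing branches to encode a guess for a certificate of optimality, so that every wrong guess lets us discard a branch.

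## 1 Introduction

Convex surrogate losses are the standard tool for discrete prediction [2]. A learner minimizes a convex function of a vector $u\in\mathbb R^d$ and maps the result to an action. The dimension $d$ is the number of real-valued functions to be learned. In structured prediction the numbers of labels and actions are exponential in the size of the structure, so one hopes for $d$ to be polylogarithmic in them.

The smallest workable $d$ is the *convex elicitation complexity* of the target loss [5, 8]. Finocchiaro et al. [5, 6] raise the problem of determining it, following the analogous question of Ramaswamy and Agarwal [16] for calibration. Two general kinds of bounds are known: (1) upper bounds by the rank of the loss matrix [16], and (2) lower bounds from affine subspaces on which one action stays optimal [1, 5, 16]. They can be as far apart as $1$ and $n-1$, as they are for ordinal regression. They therefore do not tell us which losses admit low-dimensional surrogates.

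In this paper, we answer that question for all finite losses, up to polynomial factors. We view a surrogate as an algorithm that adaptively chooses low-dimensional embeddings of the labels and uses them to eliminate actions. Two difficulties arise. First, a convex program cannot branch discontinuously, and following both sides of every close decision takes exponentially many dimensions. Second, the optimal action may depend on labels at $n$ different scales of probability, so no fixed tolerance gives an exact answer.

### 1.1 Contribution and Outline

Our contributions are as follows.

- In Section 3, we define the elimination dimension $\mathrm{elim}(L)$ and state our main result: the convex elicitation complexity lies between $\mathrm{elim}(L)$ and $\mathrm{poly}(\mathrm{elim}(L),\log nk)$.
- In Section 4, we give a branching algorithm that finds an exactly optimal action. Its number of queries does not depend on any margin or condition number.
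- In Section 5, we make this algorithm continuous at polynomial cost and convert it into a convex surrogate. Section 6 lists open problems.

### 1.2 Related Work

Elicitation complexity goes back to Lambert et al. [11] and was developed by Frongillo and Kash [8]. Agarwal and Agarwal [1] connect it to surrogate design. The closest works to ours are [16], which proves the rank and feasible subspace bounds, and [5], which strengthens the latter to a bound by "flats". We use the definitions of [5]. The case of dimension one is characterized in [4]. To our knowledge, no characterization was known in higher dimension, even up to polynomial factors.

Constructions for particular losses include hierarchical classification [17] and classification with abstention [18]. Zhang [19, 20] recently proved lower bounds for the $F_1$ and Jaccard losses. Surrogates that give up exactness to save dimensions are studied in [14, 20]. Calibration is a stronger requirement than elicitation, and the two are compared in [5, 10].

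Our proofs use centerpoints [15], exponential weights [7], iterative approximation of a distribution [9], exponential random shifts [13], and recursive Carathéodory reduction [12]. Algorithm 1 resembles Clarkson's algorithm [3], in that it collects a few violated constraints.

## 2 Problem setting

A target loss is a matrix $L\in[0,1]^{k\times n}$ with $k,n\ge2$. Its row $L_b$ lists the losses of action $b$. For a mixed action $x\in\Delta_k$, we write $L_x=\sum_bx_bL_b$. For $q\in\mathbb R^n_+$, define
$$\underline L(q)=\min_b\langle L_b,q\rangle,\qquad \mathrm{reg}(b,q)=\langle L_b,q\rangle-\underline L(q),\qquad \mathrm{Opt}(q)=\{b:\mathrm{reg}(b,q)=0\}.$$

A *surrogate of dimension $d$* is a map $\psi:\mathbb R^d\to\mathbb R^n$ with convex components. It *indirectly elicits* $L$ if there is a link $a:\mathbb R^d\to[k]$ with the following property. For every $p\in\Delta_n$, the function $\langle p,\psi(\cdot)\rangle$ has a minimizer, and every minimizer $u$ satisfies $a(u)\in\mathrm{Opt}(p)$. The *convex elicitation complexity* $\mathrm{elic}(L)$ is the least such $d$.

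**Notations.** We use $\Delta_n$ for the probability simplex, and set $H(p)=\inf_u\langle p,\psi(u)\rangle$. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the sup norm. We write $\mathrm{poly}$ for any quantity bounded by $((\mathrm{elim}(L)+2)\log_2(nk))^C$ with a universal constant $C$.

## 3 Convex elicitation with action elimination

A *cut* is a pair $c=(x,W)$, where $x\in\Delta_k$ is called the incumbent and $W\subseteq\mathbb R^n$ is a subspace. Its dimension is $\dim W$. Define
$$\mathrm{val}_c(b,p)=\max\{\langle g,p\rangle:\ g\in W,\ g\le L_b-L_x\},\qquad E(c,p)=\{b:\mathrm{val}_c(b,p)\ge0\},$$
with $\max\emptyset=-\infty$. Both depend on $p$ only through $\dim W$ linear statistics. These statistics prove that no action in $E(c,p)$ beats the incumbent, and we say that these actions are *eliminated*. The *depth* of $c$ for $\pi\in\Delta_k$ is
$$\mathrm{dep}(c,\pi)=\min_{p\in\Delta_n}\pi(E(c,p)).$$

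**Definition 1.** The elimination dimension $\mathrm{elim}(L)$ is the least $r\ge0$ such that every $\pi\in\Delta_k$ has a cut of dimension at most $r$ and depth at least $1/(r+1)$.

**Theorem 1.** *There is a universal constant $C$ such that every loss matrix $L$ satisfies*
$$\mathrm{elim}(L)\ \le\ \mathrm{elic}(L)\ \le\ \big((\mathrm{elim}(L)+2)\log_2(nk)\big)^C.$$

**Remark 1.** Definition 1 is a first-order statement about the entries of $L$, so $\mathrm{elim}(L)$ is computable for rational $L$. Suppose labels and actions are $s$-bit strings. Theorem 1 then says that a surrogate of dimension $s^{O(1)}$ exists if and only if $\mathrm{elim}(L)=s^{O(1)}$.

From now on, $r=\mathrm{elim}(L)$ and $\beta=1/(r+1)$.

### 3.1 Lower bound and consequences

Call a nonnegative surrogate *$\gamma$-accurate* if there are $\tau>0$ and a link $a$ such that, for all $u$ and $p$,
$$\langle p,\psi(u)\rangle<H(p)+\tau\quad\Longrightarrow\quad \mathrm{reg}(a(u),p)\le\gamma. \tag{1}$$
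Each component of an eliciting surrogate has a minimum. We may therefore shift it to be nonnegative.

**Lemma 1.** *A nonnegative surrogate that indirectly elicits $L$ is $\gamma$-accurate for every $\gamma>0$, with a Borel link.*

**Proposition 1.** *If $L$ has a $\gamma$-accurate surrogate of dimension $d$ for every $\gamma>0$, then $\mathrm{elim}(L)\le d$.*

These two statements give the lower bound of Theorem 1. The surrogate in Proposition 1 may change with $\gamma$, so we also obtain the following.

**Corollary 1.** *If $L$ has a $\gamma$-accurate surrogate of dimension $d$ for every $\gamma>0$, then a single surrogate of dimension at most $((d+2)\log_2(nk))^C$ indirectly elicits $L$ exactly.*

**Remark 2.** Integrating (1) over the feature space bounds the excess target risk by $\gamma+\mathcal E/\tau$, where $\mathcal E$ is the excess surrogate risk. Suppose a learner has $\mathcal E\to0$ at a known rate. With the one fixed surrogate of Theorem 1, its target risk then converges to the Bayes risk, provided the link's parameter $\gamma$ decreases slowly enough. We do not claim calibration with a single fixed link.

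### 3.2 Application to losses on trees

Suppose the actions are the vertices of a tree with positive edge lengths, and every function $b\mapsto L_b(y)$ is convex along paths. Examples include tree distance, distance to a subtree-valued label, and abstention at cost at most $1/2$. Such matrices can have rank of order $n$.

Given $\pi$, choose a vertex $x$ whose removal leaves components of mass at most $1/2$. Group the components into sets $B_1\ne\emptyset$ and $B_2$, each of mass at most $2/3$. Let $g$ be the coordinatewise minimum of $(L_b-L_x)/\mathrm{dist}(b,x)$ over $b\in B_1$.

Then $\mathrm{dist}(b,x)g\le L_b-L_x$ on $B_1$. By convexity, $-\mathrm{dist}(b,x)g\le L_b-L_x$ on $B_2$. The cut $(x,\mathrm{span}\,g)$ therefore always eliminates $x$ and one of the groups. Hence $\mathrm{elim}(L)\le2$, and $\mathrm{elic}(L)$ is polylogarithmic in $nk$ for every such loss.

## 4 Exact identification with zero tests

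We first consider algorithms that may branch. A *strategy of width $s$* is a rooted tree in which each node $\nu$ has a matrix $Q_\nu\in\mathbb R^{s\times n}$. There are two kinds of nodes.

- A *query node* has stopping set $D_\nu=\emptyset$.
- A *test node* has stopping set $D_\nu=\{0\}$ and an action $a_\nu$.

For each $\xi\in\mathbb R^s\setminus D_\nu$, the node has a radius $\rho_\nu(\xi)>0$ and a child $\nu[\xi]$. Every $p\in\Delta_n$ *reaches* the root. It reaches $\nu[\xi]$ if it reaches $\nu$ and $\|Q_\nu p-\xi\|<\rho_\nu(\xi)$.

The strategy is *correct* if $a_\nu\in\mathrm{Opt}(p)$ whenever $p$ reaches a test node $\nu$ with $Q_\nu p=0$. It has *depth $h$* if no $p$ reaches level $h$. In words, a strategy can measure linear statistics to any positive tolerance, but it can use an exact zero only to stop.

A *face* is a set of actions of the form $\mathrm{Opt}(q)$ with $q\ge0$. Thus $[k]=\mathrm{Opt}(0)$ is a face. A nonempty intersection $\mathrm{Opt}(q)\cap\mathrm{Opt}(q')$ equals the face $\mathrm{Opt}(q+q')$.

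**Lemma 2.** *Each face $F$ can be assigned an action $a_F\in F$ and a matrix $A_F$ with $\mathrm{poly}$ rows, so that the following hold.*

1. *If $\mathrm{Opt}(p)\subseteq F$ and $A_Fp=0$, then $a_F\in\mathrm{Opt}(p)$.*
2. *Every sequence of faces with $F_{i+1}=F_i\cap\mathrm{Opt}(v_i)$, $v_i\ge0$ and $A_{F_i}v_i\ne0$ has length $\mathrm{poly}$.*

**Lemma 3.** *Let $A$ have $\mathrm{poly}$ rows, and suppose we know $\rho>0$ with $\|Ap\|\ge\rho$. Then $\mathrm{poly}$ queries of width $\mathrm{poly}$ suffice to find $v\ge0$ with $Av\ne0$ and $\mathrm{Opt}(p)\subseteq\mathrm{Opt}(v)$.*

> **Algorithm 1: Face Elimination**
> 1. Set $F=[k]$.
> 2. Test $A_Fp$, with radius $\|\xi\|/2$. If it is zero, output $a_F$.
> 3. Otherwise, apply Lemma 3 with $A=A_F$ and $\rho=\|\xi\|/2$ to get $v$.
> 4. Replace $F$ by $F\cap\mathrm{Opt}(v)$ and return to line 2.

The inclusion $\mathrm{Opt}(p)\subseteq F$ holds throughout, so the two lemmas give the following.

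**Theorem 2.** *Algorithm 1 is a correct strategy of width $\mathrm{poly}$ and depth $\mathrm{poly}$.*

## 5 From strategies to convex surrogates

A *protocol* has rounds $t=1,\dots,R$ with answers $u_t\in\mathbb R^{d_t}$. Its dimension is $\sum_td_t$. It consists of the following data.

- Open sets $\Omega_t$ of transcripts $u_{<t}$ on which it is still running. Here $\Omega_1$ consists of the empty transcript, $\Omega_{t+1}\subseteq\Omega_t\times\mathbb R^{d_t}$, and $\Omega_{R+1}=\emptyset$.
- Smooth queries $Q_t:\Omega_t\to[-1,1]^{d_t\times n}$.
- Continuous tolerances $\tau_t:\Omega_{t+1}\to(0,1]$.
- An output action for each transcript in $(\Omega_t\times\mathbb R^{d_t})\setminus\Omega_{t+1}$.

A transcript $u_{<t}\in\Omega_t$ is *consistent* with $p$ if $\|u_i-Q_i(u_{<i})p\|\le\tau_i(u_{\le i})$ for all $i<t$. The protocol is *correct* if it outputs an action in $\mathrm{Opt}(p)$ whenever $u_{<t}$ is consistent with $p$ and the exact answer $u_t=Q_t(u_{<t})p$ makes it stop.

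**Theorem 3.** *A correct protocol of dimension $d$ yields a surrogate of dimension $d$ that indirectly elicits $L$.*

**Theorem 4.** *A correct strategy of width $\mathrm{poly}$ and depth $\mathrm{poly}$ yields a correct protocol of dimension $\mathrm{poly}$.*

Theorems 2, 3 and 4 together give the upper bound of Theorem 1.

To prove Theorem 4, we follow several branches of the strategy at once, with continuously varying weights. Advancing one level multiplies the number of branches, so we need a continuous way to discard one. This cannot be done from the weights alone, because a simplex does not retract onto its boundary.

Instead, we read the weights as a guess for a list of cuts that eliminates every action. We show that such guesses can be encoded by $J=\mathrm{poly}$ real numbers. If the guess is right, we stop. If it is wrong, it fails by a positive margin, and we can continuously compute a guess that fails by less. The two guesses differ, and their difference tells us which branch to discard.

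> **Algorithm 2: Continuous Simulation**
> 1. Start with one branch, at the root of a strategy of depth $h$.
> 2. Repeat $h$ times:
>    - **Advance.** Move the branches down one level. Stop if a test returns zero.
>    - While there are more than $J$ branch slots, **Prune.** Decode a guess from the weights, and stop if it is right. Otherwise compute a better guess and remove a slot.

## 6 Conclusion

We characterize the convex elicitation complexity of every finite loss by its elimination dimension, up to a polynomial and logarithmic factors. Our polynomial has large degree, and our surrogate need not be well conditioned or efficiently computable. We leave these improvements open. We also do not know whether the same upper bound holds for calibration with a single fixed link.

## A Supporting materials

### A.1 Structure of cuts

Let $c=(x,W)$ have dimension at most $r$. The polyhedron $\{g\in W:g\le L_b-L_x\}$ contains no line and has at most $n^r$ vertices. If it is nonempty, $\mathrm{val}_c(b,p)$ is attained at a vertex.

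Hence $\mathrm{val}_c(b,\cdot)$ is either identically $-\infty$, or a maximum of at most $n^r$ linear functions of the $r$ statistics of the cut. In the second case it is Lipschitz in those statistics. By Sauer's lemma for halfspaces, $E(c,p)$ takes at most $B=(kn^r+1)^r$ values as $p$ varies.

### A.2 Supporting lemmas

Set $T_0=\lfloor\beta^{-1}\ln k\rfloor+1$ and $D=(r+1)T_0$.

**Lemma 4.** *For every $p\in\Delta_n$ and $\sigma\ge0$, there are vectors $w_b\le L_b$, $b\in[k]$, that span a space of dimension at most $D$ and satisfy $\langle w_b,p\rangle\ge\underline L(p)-\sigma$. If $\sigma>0$, then $T_0$ queries of width $r$ find them.*

*Proof.* Let $\pi$ be uniform on the actions not yet treated, and take a cut $c=(x,W)$ of depth at least $\beta$. Estimate its statistics so that all the linear functions of Appendix A.1 are known within $\sigma/2$.

For each untreated $b$ with estimated value at least $-\sigma/2$, set $w_b=L_x+g$, where $g$ is the vertex attaining the estimate. Then $\langle w_b,p\rangle\ge\langle L_x,p\rangle-\sigma\ge\underline L(p)-\sigma$. Each round treats at least a $\beta$ fraction of the remaining actions and adds at most $r+1$ dimensions. ∎

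**Lemma 5.** *There are cuts $c_1,\dots,c_N$ of dimension at most $r$, an integer $m=\mathrm{poly}$, and a continuous map $\iota:\Delta_k\to[0,N]^m$ with the following property. For every $\pi$, some coordinate of $\iota(\pi)$ is an integer $j\in[N]$ with $\mathrm{dep}(c_j,\pi)\ge\beta/8$.*

*Proof.* **Step 1: A short list of cuts.** Build a tree of distributions with the uniform distribution at the root. At a node $\bar\pi$, fix a cut of depth at least $\beta$. For each of its at most $B$ eliminated sets $E$, create a child $\bar\pi'\propto\bar\pi e^{-\mathbf 1_E}$.

Suppose this cut has depth less than $\beta/4$ for some $\pi$. Then some $E$ has $\pi(E)<\beta/4$ and $\bar\pi(E)\ge\beta$. For the corresponding child,
$$\mathrm{KL}(\pi\|\bar\pi')-\mathrm{KL}(\pi\|\bar\pi)=\pi(E)+\ln\big(1-(1-e^{-1})\bar\pi(E)\big)\le-\beta/4.$$
The divergence at the root is at most $\ln k$. Let $c_1,\dots,c_N$ be the cuts at levels up to $4\beta^{-1}\ln k$. Every $\pi$ then has a cut of depth at least $\beta/4$ in this list, and $\ln(NB)=\mathrm{poly}$.

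**Step 2: A net.** Set $\kappa=\beta/(8\ln 4N)$, $\delta=\kappa/12$ and $S=\lceil\delta^{-2}(1+\ln NB)\rceil$. By Hoeffding's inequality, every $\pi$ agrees within $\delta$, on all of the at most $NB$ eliminated sets, with the empirical distribution $\pi^0$ of some $S$ actions. All $N$ depths then agree within $\delta$. There are at most $k^S$ such $\pi^0$.

**Step 3: Random shifts.** Give index $j$ the score $\mathrm{dep}(c_j,\pi)+X_j$, where the $X_j$ are independent exponential variables with mean $\kappa$. With probability at least $3/4$, all $X_j\le\beta/8$.

Fix $\pi^0$. By memorylessness, the probability that $j$ wins by at least $3\delta$ is at least $e^{-3\delta/\kappa}\ge3/4$ times the probability that $j$ wins. So with probability at least $1/2$, all shifts are at most $\beta/8$ and the winner at $\pi^0$ has margin at least $3\delta$.

Take $m=\lfloor S\log_2k\rfloor+1$ independent shift vectors. By a union bound, we can fix them so that every $\pi^0$ has this property for at least one of them. For any $\pi$ approximated by $\pi^0$, the same index wins with margin at least $\delta$. Its depth for $\pi$ is at least $\beta/4-\beta/8$.

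For the $i$-th shift vector, the sets on which the different indices $j$ win by at least $\delta$ are closed and disjoint. Set $\iota_i=j$ on the $j$-th set, and extend $\iota_i$ by Tietze's theorem. ∎

## B Omitted proofs for Section 3

Let $\psi\ge0$. If $p_j\to p$, then $p_j\ge(1-o(1))p$, so $H$ is lower semicontinuous. It is also an infimum of linear functions, so it is continuous.

### B.1 Proof of Lemma 1

Suppose no $\tau$ works for some $\gamma$. Then for each $j$ there is $u_j$ such that every action $a$ has a distribution $p_{a,j}$ with
$$\langle p_{a,j},\psi(u_j)\rangle<H(p_{a,j})+1/j,\qquad \mathrm{reg}(a,p_{a,j})>\gamma.$$
Pass to a subsequence with $p_{a,j}\to p_a$ for all $a$. Since $p_{a,j}\ge(1-o(1))p_a$, we get $\limsup_j\langle p_a,\psi(u_j)\rangle\le H(p_a)$.

The average $\bar p$ of the $p_a$ therefore satisfies $H(\bar p)\le\frac1k\sum_aH(p_a)$. So a minimizer for $\bar p$ is a minimizer for every $p_a$. The action $a$ linked to it is optimal for $p_a$, which contradicts $\mathrm{reg}(a,p_a)\ge\gamma$.

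The set of $u$ at which a given action satisfies (1) is closed. Choosing the least such action gives a Borel link. ∎

### B.2 Proof of Proposition 1

Fix $\pi$ and $\gamma>0$. Let $\psi,\tau,a$ satisfy (1).

**Step 1: Linear minorants.** By Dini's theorem, some closed ball $P$ satisfies $\min_P\langle p,\psi\rangle\le H(p)+\tau/4$ for all $p$. Mollify $\psi$ to a smooth surrogate within $\tau/8$ of $\psi$ on $P$. Let $G(u)\in\mathbb R^{n\times d}$ be its Jacobian.

For $u\in P$, put $\Gamma(u,p)=\max_{v\in P}\langle p,G(u)(u-v)\rangle\ge0$. If $\Gamma(u,p)<\tau/2$, convexity gives $\langle p,\psi(u)\rangle<H(p)+\tau$. Regrets are at most one, so for all $p$,
$$\mathrm{reg}(a(u),p)\le\gamma+\tfrac2\tau\Gamma(u,p).$$
By the minimax theorem, each action $b$ has a point $v_b\in P$ with $\frac2\tau G(u)(v_b-u)\le L_b-L_{a(u)}+\gamma\mathbf 1$.

The same action and points work near $u$, with $2\gamma$ in place of $\gamma$. A partition of unity gives continuous maps $x:P\to\Delta_k$ and $v_b:P\to P$ with
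$$\tfrac2\tau G(u)(v_b(u)-u)\le L_b-L_{x(u)}+2\gamma\mathbf 1. \tag{2}$$

**Step 2: A fixed point.** Let $Z(u)$ be the intersection of the sets $\mathrm{conv}\{v_b(u):b\in I\}$ over all $I$ with $\pi(I)>d/(d+1)$. Any $d+1$ such sets $I$ share an action, so $Z(u)\ne\emptyset$ by Helly's theorem. The map $Z$ has convex values and a closed graph. By Kakutani's theorem, some $u$ lies in $Z(u)$.

Every closed halfspace with $u$ on its boundary then contains points $v_b(u)$ of total mass at least $1/(d+1)$. Let $W_\gamma$ be the column space of $G(u)$, and let $x_\gamma=x(u)$. By (2), for every $p$, actions $b$ of total mass at least $1/(d+1)$ have some $g\in W_\gamma$ with
$$g\le L_b-L_{x_\gamma}+2\gamma\mathbf 1,\qquad\langle g,p\rangle\ge0. \tag{3}$$

**Step 3: The limit.** Let $\gamma\to0$ along a sequence with $x_\gamma\to x$ and $W_\gamma\to W$ in a Grassmannian. If $p$ has full support, the vectors in (3) are bounded. Passing to a further subsequence shows that $\pi(E((x,W),p))\ge1/(d+1)$.

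Each condition $\mathrm{val}_{(x,W)}(b,p)\ge0$ is closed in $p$, by the argument of Appendix A.1. The bound therefore extends to all of $\Delta_n$. ∎

## C Omitted proofs for Section 4

### C.1 Proof of Lemma 2

Write $\ell_q(b)=\langle L_b,q\rangle$ and $\ell_y(b)=L_b(y)$. For a face $F$, define the following sets of functions on $F$:
$$K_F=\{\ell_q|_F+\alpha:\ q\ge0,\ \alpha\in\mathbb R\},\qquad\Lambda_F=K_F\cap(-K_F).$$
The set $\Lambda_F$ is a subspace containing the constants. Put $\lambda(F)=\dim\Lambda_F$, and let $t(F)$ be the largest $\lambda(F')$ over faces $F'\subseteq F$. Restriction to a smaller face $F'$ maps $\Lambda_F$ into $\Lambda_{F'}$.

**Step 1: Basic facts.**

(a) *The minimizers of any $f\in K_F$ form a face.* If $F=\mathrm{Opt}(q_0)$, then $\arg\min_F\ell_q=\mathrm{Opt}(\alpha q_0+q)$ for large $\alpha$.

(b) *If $q\ge0$ and $\ell_q$ is constant on $F$, then $\ell_y|_F\in\Lambda_F$ for all $y\in\mathrm{supp}\,q$.* To see this, solve the relation for $-\ell_y$.

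(c) *Some $q$ has $\mathrm{Opt}(q)=F$ and $\Lambda_F\subseteq\mathrm{span}\{1,\ell_y|_F:y\in\mathrm{supp}\,q\}$.* Take a basis $(f_i)$ of $\Lambda_F$, and represent $\pm f_i$ up to constants by $q_i^\pm\ge0$. Then $q=\alpha q_0+\sum_i(q_i^++q_i^-)$ works for large $\alpha$.

(d) *We have $\lambda(F)\le D+1$.* Take $q$ from (c). The case $q=0$ is trivial. Otherwise, normalize $q$ and apply Lemma 4 with $\sigma=0$. For $b\in F$ we have $L_b-w_b\ge0$ and $\langle L_b-w_b,q\rangle\le0$. So $L_b=w_b$ on $\mathrm{supp}\,q$, and the submatrix of $L$ on $F\times\mathrm{supp}\,q$ has rank at most $D$.

**Step 2: When $t$ drops.** We claim the following for faces $F'\subseteq F$.

> $(*)$ If some $f\in K_F$ vanishes on $F'$ and is negative somewhere on $F$, then $t(F)>t(F')$.

Take a face $F''\subseteq F'$ with $\lambda(F'')=t(F')$, and take $q$ for $F''$ as in (c). The function $h=\mathrm{reg}(\cdot,q)$ is nonnegative and vanishes exactly on $F''$. Let $\theta>0$ be the largest number with $h+\theta f\ge0$ on $F$. The zero set $F^*$ of $h+\theta f$ strictly contains $F''$, and it is a face by (a).

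By (b), the space $\Lambda_{F^*}$ contains $\ell_y|_{F^*}$ for all $y\in\mathrm{supp}\,q$. So restriction maps $\Lambda_{F^*}$ onto $\Lambda_{F''}$, and its kernel contains $h|_{F^*}\ne0$. Hence $t(F)\ge\lambda(F^*)>\lambda(F'')$, which proves $(*)$.

If $t(F')=t(F)$, applying $(*)$ to $\pm f$ shows that restriction $\Lambda_F\to\Lambda_{F'}$ is injective.

**Step 3: Large faces.** A *basis* of $F$ is a subset $I\subseteq F$ such that restriction $\Lambda_F\to\mathbb R^I$ is bijective. There are between $1$ and $k^{D+1}$ bases. Call a face $F'\subseteq F$ *large* if

- $t(F')=t(F)$ and $\lambda(F')=\lambda(F)$, and
- $F'$ contains more than a $1-\beta/2$ fraction of the bases of $F$.

Under the first condition, restriction $\Lambda_F\to\Lambda_{F'}$ is an isomorphism. The bases of $F'$ are then exactly the bases of $F$ contained in $F'$.

Let $\pi$ be the law of a uniform element of a uniform basis of $F$. Take a cut $(x,W)$ of depth at least $\beta$ for $\pi$, and choose $a_F\in\mathrm{supp}\,x$.

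We claim that $a_F$ lies in every large face $F'$, including $F$ itself. This is clear if $F'=[k]$. Otherwise $F'=\mathrm{Opt}(p)$ for some $p\in\Delta_n$. Since $\pi(F')>1-\beta$, the cut eliminates an action of $F'$ at $p$. So $x$ is optimal for $p$, and $\mathrm{supp}\,x\subseteq F'$.

**Step 4: The test.** Let $Y$ be the set of labels $y$ with $\ell_y|_{F'}\in\Lambda_{F'}$ for some large face $F'$. For such a label, there is a unique $f_y\in\Lambda_F$ that agrees with $\ell_y$ on $F'$. Any two large faces share a basis, so $f_y$ does not depend on $F'$.

The function $\ell_y-f_y$ lies in $K_F$ and vanishes on $F'$. By $(*)$ and Step 3,
$$\ell_y-f_y\ge0\ \text{ on }F,\qquad(\ell_y-f_y)(a_F)=0. \tag{4}$$
Define the linear map
$$A_Fp=\Big(\sum_{y\notin Y}p_y,\ \ \sum_{y\in Y}p_yf_y\ \text{ modulo constants}\Big).$$
It has $\lambda(F)\le D+1$ coordinates.

If $p\ge0$ and $A_Fp=0$, then $\ell_p$ equals a constant plus $\sum_{y\in Y}p_y(\ell_y-f_y)$ on $F$. By (4), $a_F$ minimizes $\ell_p$ on $F$. This proves part 1.

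**Step 5: Progress.** Suppose $F'=F\cap\mathrm{Opt}(v)$ is large. By (b), each $y\in\mathrm{supp}\,v$ lies in $Y$ and has $f_y=\ell_y$ on $F'$. So $\sum_yv_yf_y$ is constant on $F'$, and by injectivity it is constant on $F$. Thus $A_Fv=0$.

Consequently, no step in part 2 passes to a large face. Each step does one of three things.

- It decreases $t$.
- It keeps $t$ and increases $\lambda$.
- It keeps both and multiplies the number of bases by at most $1-\beta/2$.

By (d), there are $O((D+1)^3\beta^{-1}\ln k)$ steps. ∎

### C.2 Proof of Lemma 3

**Step 1: An explicit substitute for $p$.** For any $\epsilon>0$, we first find $q\ge0$ with
$$\|Aq-Ap\|\le\epsilon,\qquad\mathrm{reg}(b,q)\le\epsilon\quad\text{for all }b\in\mathrm{Opt}(p). \tag{5}$$
Let $D'$ be $D$ plus the number of rows of $A$. Set $U=4(D'+1)$, $K=U^{\lceil\log_2n\rceil}$ and $\sigma=\epsilon/(2K+2)$. Find the vectors $w_b$ of Lemma 4. Let $A^+$ consist of the rows of $A$ and a basis of their span.

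We maintain known multipliers $\mu\in\mathbb R^n_+$, initially all one, and write $\mu\circ p$ for the coordinatewise product. While $|\mathrm{supp}\,\mu|\ge U$, do the following.

1. Split $\mathrm{supp}\,\mu$ into $U$ nearly equal blocks.
2. With one query, estimate the contribution $z_j$ of each block $j$ to $A^+(\mu\circ p)$.
3. By Carathéodory's theorem, write the sum of the estimates as $\sum_j\alpha_j\hat z_j$, with $\alpha\ge0$, $\sum_j\alpha_j=U$, and at most $D'+1$ nonzero terms.
4. Multiply $\mu$ by $\alpha_j$ on block $j$.

Each iteration at least halves the support. At the end, $q^*=\mu\circ p\le Kp$. One more query estimates the remaining coordinates of $p$, which gives a known $q\ge0$ approximating $q^*$. By choosing small tolerances, we make $A^+q^*-A^+p$ and $q-q^*$ as small as we wish, uniformly in $p$.

In particular, we can ensure $|\langle w_b,q^*-p\rangle|\le\epsilon/8$ for all $b$. Then $\underline L(q^*)\ge\underline L(p)-\sigma-\epsilon/8$. For $b\in\mathrm{Opt}(p)$, the nonnegative vector $L_b-w_b$ has $\langle L_b-w_b,p\rangle\le\sigma$. Hence
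$$\langle L_b,q^*\rangle\le\langle w_b,q^*\rangle+K\sigma\le\underline L(p)+\epsilon/8+K\sigma.$$
So $\mathrm{reg}(b,q^*)\le3\epsilon/4$, and (5) follows.

**Step 2: Rounding to an exact witness.** Each cone $\{q\ge0:a\in\mathrm{Opt}(q)\}$ is polyhedral. Let $V\subset\mathbb R^n_+$ be a finite set containing generators of all of these cones. Let $\delta_0>0$ be a lower bound on the nonzero values of $\mathrm{reg}(b,v)$ over $v\in V$. Put $\Sigma=\sum_{v\in V}\|Av\|$, and apply Step 1 with $\epsilon<\min\{\rho/2,\ \delta_0\rho/(2\Sigma)\}$.

Write $q=\sum_v\alpha_vv$ with $\alpha\ge0$, using generators of a single cone that contains $q$. Since $\|Aq\|\ge\rho/2$, some $v$ has $Av\ne0$ and $\alpha_v\ge\rho/(2\Sigma)$.

Regret is additive on the cone. For $b\in\mathrm{Opt}(p)$, we get $\alpha_v\mathrm{reg}(b,v)\le\mathrm{reg}(b,q)\le\epsilon$. Thus $\mathrm{reg}(b,v)<\delta_0$, so it is zero. ∎

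## D Omitted proofs for Section 5

### D.1 Proof of Theorem 3

On the cube $\mathcal C=[-2,2]^d$, we define $\psi_y=\sum_t\Psi_{t,y}$ with
$$\Psi_{t,y}(u)=w_t(u_{<t})\,\|u_t-Q_t(u_{<t})e_y\|_2^2.$$
Here $w_1=1$, and $w_t=\sum_{j\ge1}\epsilon_j\phi_j^4$ for $t>1$. The $\phi_j$ are smooth $[0,1]$-valued functions with compact supports in $\Omega_t$, whose positivity sets cover $\Omega_t$. Each summand of $\Psi_{t,y}$ extends by zero to a smooth function.

We choose the constants $\epsilon_j>0$ inductively in $t$. They will be small enough that the series converges in $C^2(\mathcal C)$ and that Steps 1 and 2 hold. Note that $w_t>0$ on $\Omega_t$, while $\Psi_{t,y}$ and its gradient vanish when $u_{<t}\notin\Omega_t$.

**Step 1: Convexity.** Let $\mathsf H_t$ be the Hessian of $\sum_{i\le t}\Psi_{i,y}$ in $u_{\le t}$. We maintain, for all $y$, that $\mathsf H_t\succeq0$ on $\mathcal C$ and that $\mathsf H_t\succ0$ when $u_{<t}\in\Omega_t$. This holds for $t=1$.

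Consider the function $\phi_j^4\|u_t-Q_te_y\|_2^2$. Take a direction with components $\alpha$ in $u_{<t}$ and $\alpha'$ in $u_t$. On $\mathcal C$, the second derivative in this direction is at least
$$2\phi_j^4\|\alpha'\|_2^2-C_j\phi_j^3\|\alpha\|_2\|\alpha'\|_2-C_j\phi_j^2\|\alpha\|_2^2\ \ge\ \phi_j^4\|\alpha'\|_2^2-C_j'\phi_j^2\|\alpha\|_2^2,$$
for some constants $C_j,C_j'$.

By compactness, $\mathsf H_{t-1}\succeq\eta_jI$ for some $\eta_j>0$ on the part of the cube where $u_{<t}\in\mathrm{supp}\,\phi_j$. Require $\epsilon_jC_j'\le2^{-j-1}\eta_j$. Then $\mathsf H_t\succeq\frac12\mathsf H_{t-1}\oplus w_tI$, which completes the induction.

**Step 2: Minimizers are runs of the protocol.** For $i<t$, the function $w_i\tau_i$ has a positive minimum on $\mathrm{supp}\,\phi_j$. By shrinking the $\epsilon_j$, we ensure that $\|\nabla_{u_i}\Psi_{t,y}\|\le w_i\tau_i/R$ whenever $u\in\mathcal C$ and $u_{<t}\in\Omega_t$.

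Let $u$ minimize $\langle p,\psi\rangle$ on $\mathcal C$, and let $t$ be the first round with $u_{\le t}\notin\Omega_{t+1}$. For $i\le t$,
$$\nabla_{u_i}\langle p,\psi(u)\rangle=2w_i(u_i-Q_ip)+\mathrm{err}_i,$$
where $\|\mathrm{err}_i\|\le w_i\tau_i$ for $i<t$, and $\mathrm{err}_t=0$.

If a coordinate of $u_i$ were $\pm2$, its partial derivative would be nonzero with the same sign, contradicting minimality. So these gradients vanish. Hence $u_{<t}$ is consistent with $p$, and $u_t=Q_tp$ exactly. We link $u$ to the output of the protocol, which is optimal for $p$.

**Step 3: Extension to $\mathbb R^d$.** Let $\kappa$ be a Euclidean Lipschitz constant for all $\psi_y$ on $\mathcal C$. The function
$$u\mapsto\min_{v\in\mathcal C}\big\{\psi_y(v)+(\kappa+1)\|u-v\|_2\big\}$$
is convex and agrees with $\psi_y$ on $\mathcal C$. Outside $\mathcal C$, it strictly exceeds its value at the projection of $u$ onto $\mathcal C$. So the minimizers are unchanged. ∎

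### D.2 Proof of Theorem 4

Let the strategy have width $s$ and depth $h$. We build the protocol round by round, and write $\Omega$ for the current open set of transcripts. We use three conventions.

- Each fixed query matrix is rescaled into $[-1,1]$, and its answer is scaled back.
- Given a relatively closed subset of $\Omega$ and an open set containing it, a *cutoff* is a smooth $[0,1]$-valued function that equals one on the former and is supported in the latter.
- If a positive constant tolerance suffices near each transcript, a partition of unity gives a continuous tolerance that suffices everywhere.

**Step 1: Frontiers.** A *frontier of size $M$* consists of a continuous map $z:\Omega\to\Delta_M$ and, for each slot $i$, a locally constant node $\nu_i$ on $\{z_i>0\}$. It is *valid* if every consistent $p$ reaches $\nu_i$ whenever $z_i>0$. We start with the root.

We will use the following *compression*. Suppose we have a countable, locally finite family of continuous nonnegative weights on $\Omega$, each carrying a locally constant node where it is positive. Suppose that between $1$ and $M$ of them are positive at each point.

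Sort the weights as $z_{(1)}\ge z_{(2)}\ge\cdots$, and give slot $j\le M$ the weight $(z_{(j)}-z_{(j+1)})/z_{(1)}$. Where this is positive, the set of indices of the $j$ largest weights is locally constant. Assign to slot $j$ the node of the least index in that set. The result is a frontier of size $M$ that uses only nodes of positive weight.

**Step 2: Advance.** For each slot $i$, query $Q_{\nu_i}$ multiplied by a cutoff for $\{z_i\ge1/(2M)\}\subseteq\{z_i>0\}$. Call the answer $\xi_i$.

Stop and output $a_{\nu_i}$ if some $i$ has $z_i\ge1/(2M)$ and $\xi_i\in D_{\nu_i}$. This is a closed condition. When the answer is exact, the output is optimal because the strategy is correct.

For each node $\nu$, the balls of its children cover the open set $\mathbb R^s\setminus D_\nu$. This set has covering dimension at most $s$. It therefore has a locally finite partition of unity $(\zeta_{\nu,j})_j$ with at most $s+1$ nonzero terms at each point, where each term has compact support in the ball of some child.

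On the continuing transcripts, give that child the weight $(z_i-\frac1{2M})_+\,\zeta_{\nu_i,j}(\xi_i)$. These weights are continuous and not all zero. Near any transcript only finitely many occur. A small enough tolerance therefore puts $Q_{\nu_i}p$ in the ball of every child of positive weight. Compression gives a valid frontier of size $M(s+1)$, one level deeper.

**Step 3: Guesses.** Take the cuts $c_j=(x_j,W_j)$ and the map $\iota$ from Lemma 5. Set $T=\lfloor16\beta^{-1}\ln k\rfloor+1$ and $J=mT$. A vector $\theta$ with coordinates in $[0,N]$ *lists* the cut $c_j$ if $|\theta_i-j|\le1/4$ for some $i$. Define
$$\mathrm{gap}(\theta,p)=\max_b\ \min\Big\{1,\ \min_{c_j\text{ listed}}\big(-\mathrm{val}_{c_j}(b,p)\big)\Big\}.$$
If $\mathrm{gap}(\theta,p)\le0$, every action is eliminated by a listed cut. The best listed incumbent is then optimal, and so is every action in its support.

Let $\theta$ be a continuous function of the transcript. To *evaluate* $\theta$, we use one round with $r+1$ coordinates for each $i$. These query the statistics of $W_j$ and $\langle L_{x_j},p\rangle$, multiplied by a cutoff for $\{|\theta_i-j|\le1/4\}\subseteq\{|\theta_i-j|<1/2\}$, and summed over $j$. At most one term of the sum is nonzero.

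Let $\widehat{\mathrm{val}}_{ij}(b)$ be the value of $\mathrm{val}_{c_j}(b,\cdot)$ computed from the $i$-th answer. When $|\theta_i-j|\le1/4$, the tolerance makes this estimate as accurate as we wish.

**Step 4: Computing a good guess.** Let $\sigma:\Omega\to(0,1]$ be continuous. We append $T$ rounds, none of which stops. They produce a continuous $\theta'\in[0,N]^J$ with
$$\mathrm{gap}(\theta',p)\le\sigma\quad\text{for every consistent }p. \tag{6}$$

In round $t$, let $\pi_t(b)\propto\exp(-\sum_{t'<t}f_{t'}(b))$. Evaluate $\iota(\pi_t)$ so that the values are accurate within $\sigma/3$. Then set
$$f_t(b)=\max_{i,j}\ \big(1-4|\iota_i(\pi_t)-j|\big)_+\cdot\min\Big\{1,\big(2+3\,\widehat{\mathrm{val}}_{ij}(b)/\sigma\big)_+\Big\}.$$
This is continuous in the transcript and lies in $[0,1]$. For consistent $p$, it has two properties.

- If $f_t(b)>0$, then $\mathrm{val}_{c_j}(b,p)>-\sigma$ for some cut listed by $\iota(\pi_t)$.
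- We have $f_t=1$ on $E(c_j,p)$ for the cut provided by Lemma 5. Hence $\langle\pi_t,f_t\rangle\ge\beta/8$.

Since $e^{-f}\le1-f/2$ on $[0,1]$, the second property gives
$$\sum_b\exp\Big(-\sum_{t\le T}f_t(b)\Big)\le k(1-\beta/16)^T<1.$$
So every $b$ has $f_t(b)>0$ for some $t$. By the first property, $\theta'=(\iota(\pi_1),\dots,\iota(\pi_T))$ satisfies (6).

**Step 5: Prune.** Suppose we have a valid frontier of size $M>J$. Split the slots into $J+1$ fixed nonempty groups, and let $Z\in\Delta_{J+1}$ be their total weights. Define $\mathrm{dec}:\Delta_{J+1}\to[0,N]^J$ and $\mathrm{enc}:[0,N]^J\to\Delta_{J+1}$ by
$$\mathrm{dec}(Z)_i=\min\{N,NJZ_i\},\qquad\mathrm{enc}(\theta)=\Big(\frac{\theta}{NJ},\ 1-\sum_i\frac{\theta_i}{NJ}\Big).$$
Both maps are continuous, and $\mathrm{dec}\circ\mathrm{enc}$ is the identity.

Evaluate $\theta=\mathrm{dec}(Z)$. Let $\widehat{\mathrm{gap}}$ be the gap computed from the estimates $\widehat{\mathrm{val}}_{ij}$ with $|\theta_i-j|\le1/4$. Since listing is a closed condition, $\widehat{\mathrm{gap}}$ is lower semicontinuous in the transcript.

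Stop on the closed set $\{\widehat{\mathrm{gap}}\le0\}$, and output an action in the support of the listed incumbent with the smallest reported loss. By Step 3, this is correct when the answer is exact.

On the remaining open set, choose a continuous $\sigma$ with $0<\sigma<\widehat{\mathrm{gap}}/2$. This is possible by lower semicontinuity. Choose the tolerance so that the listed values are accurate within $\sigma$. Every consistent $p$ then has $\mathrm{gap}(\theta,p)>\sigma$.

Run Step 4 with this $\sigma$, and set $Z'=\mathrm{enc}(\theta')$. On a transcript consistent with some $p$, (6) gives $\theta'\ne\theta$, and hence $Z'\ne Z$. We restrict $\Omega$ to the open set $\{Z'\ne Z\}$. No exact extension of a consistent transcript is removed, so correctness is unaffected.

Now give slot $i$ in group $g$ the weight $z_i(Z_g-Z'_g)_+$. The vectors $Z$ and $Z'$ are distinct and both sum to one. So some group has $Z_g>Z'_g\ge0$, and the new weights are not all zero. Another group has $Z_g<Z'_g$, and all of its slots receive weight zero. Compression gives a valid frontier of size $M-1$ at the same level.

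**Step 6: Termination and dimension.** Run Algorithm 2. The sizes of the frontiers are fixed in advance, and so is the number of rounds.

After the $h$-th Advance, any consistent $p$ would reach level $h$, which is impossible. We may therefore end the protocol there by setting $\Omega=\emptyset$, without affecting correctness.

Before each Advance the frontier has size at most $J$, so the Advance uses at most $Js$ coordinates. It is followed by at most $Js$ Prunes, each using $2J(r+1)$ coordinates. The total dimension is at most
$$hJs\big(1+2J(r+1)\big)=\mathrm{poly}.\qquad∎$$
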